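# Unshuffling A Covariate-adjusted Response-adaptive RCT Into Logarithmically Many Conditionally I.I.D. Trials, With An Application To Black-box Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The records of a covariate-adjusted response-adaptive (CARA) randomized controlled trial (RCT) are dependent. Methods built for independent and identically distributed (i.i.d.) data have therefore been carried over to such trials one at a time, usually by martingale arguments and under convergence or entropy conditions.

We show that a single exact reduction is available. Consider any CARA RCT whose randomization probabilities are bounded away from zero. An explicit randomized rule sorts all $n$ of its patients into $O(\log n)$ groups such that, given the earlier groups, each group is exactly an i.i.d. RCT with a known randomization scheme. Conversely, the groups can be collected prospectively and reshuffled into the original trial. This holds at every sample size, for arbitrary covariates and responses, whether or not the design converges. The expected share of patients outside the first $K$ groups decays geometrically. For two arms, we prove that no reduction can improve this share in the worst case, for any $K$.

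It follows that any valid test for i.i.d. RCTs yields a valid test for CARA RCTs, and that normal approximations carry over with their error bounds. As an example, we construct an interval for the marginal treatment effect whose coverage error is $O(n^{-1/2})$ uniformly over designs and regression algorithms. With a slowly vanishing tuning parameter and a consistent regression, it is asymptotically no longer than the oracle variance-stabilized martingale interval.

# 1 Introduction

## 1.1 Using i.i.d. methods in a CARA RCT

In a CARA RCT, each patient is randomized with probabilities that may depend on her covariates and on all earlier records. Zheng, Chambaz and van der Laan (2015) asked whether the data-adaptive techniques of i.i.d. statistics can be used in such a trial. They gave a positive answer for a targeted minimum loss estimator of the marginal treatment effect. Their answer is asymptotic. It requires the fitted response model and the design to converge, and both to lie in classes of controlled bracketing entropy.

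The question extends well beyond one estimator. Exact tests, resampling methods and high-dimensional procedures are mostly justified by independence or exchangeability, and many have no natural martingale form. One would like a statement about the data themselves that makes all of these methods available at once.

This article proves such a statement under just one of the conditions of Zheng et al. (2015), their *dominated ratio property*. Up to the order of the patients, a fully sequential CARA RCT is the same experiment as a group-sequential RCT with logarithmically many conditionally i.i.d. groups. No patient is added or discarded, and there is no approximation error. For instance, if the allocation ratio always lies between 1:2 and 2:1, then five groups hold on average 97.9% of the patients, whatever the sample size and the adaptation rule.

## 1.2 Literature review

Inference for CARA RCTs was developed by Zhang, Hu, Cheung and Chan (2007) under parametric models. Chambaz and van der Laan (2014) and Zheng et al. (2015) made it robust to mis-specification. Zhang and van der Laan (2026) treat longitudinal designs, again under entropy conditions. Shen et al. (2026) obtain efficient inference under a weak form of stability. Designs need not be stable, however, notably under mis-specified models (Guo and Xu, 2026).

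Variance-stabilized martingale estimators dispense with convergence of the design (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021). The most general version that we know is due to Leiner et al. (2026). It gives asymptotic intervals for smooth functionals of M-estimands, and its estimator of the conditional variances requires an entropy bound on the randomization schemes. Finite-sample methods exist for particular problems, such as policy values (Waudby-Smith et al., 2022) and randomization tests (Nair and Janson, 2023). None of these results takes an arbitrary i.i.d. procedure as its input.

Much more is available when the trial was actually run in groups. One can combine stagewise tests (Bauer and Köhne, 1994; Lehmacher and Wassmer, 1999; Zhang, Janson and Murphy, 2020) or pass to a limit experiment (Hirano and Porter, 2023). A few groups are also known to suffice for specific objectives, such as regret (Perchet et al., 2016) or asymptotic efficiency (Li and Simchi-Levi, 2026). Those works construct a new design for a given criterion. We find the groups inside the data of a given design.

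Our construction uses several known ideas.

- Without covariates, the successive responses on each arm form an i.i.d. sequence (Melfi and Page, 2000). Queues of such responses can be replayed to a sequential algorithm (Joulani, György and Szepesvári, 2013).
- With covariates, rejection sampling extracts an i.i.d. subsample and discards the rest (Li et al., 2011). An adaptive sample can also be embedded in a larger i.i.d. one (Haghtalab, Roughgarden and Shetty, 2021).
- The heights that we attach to patients are a fixed-sample-size version of the soft local times of Popov and Teixeira (2015).
- Subtracting a common component from all schemes is the splitting device of Nummelin (1978).

To our knowledge, the lossless decomposition, its reversibility and its optimality are new.

## 1.3 Organization of the article

Section 2 describes the sorting rule and states the main results, and Section 3 comments on them. Section 4 gives the three propositions behind the reduction. Section 5 treats the marginal treatment effect, and Section 6 discusses limitations. The proofs are in the appendix.

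# 2 Exact reduction of a CARA RCT to conditionally i.i.d. groups

## 2.1 Likelihood, model, design

A record $O=(W,A,Y)\in\mathcal O$ consists of covariates, a treatment in a finite set $\mathcal A$, and a response. The covariate and response spaces are arbitrary measurable spaces. The unknown $Q$ consists of the law $Q_W$ of $W$ and the conditional law of $Y$ given $(A,W)$. It is unrestricted.

A randomization scheme is a conditional distribution $g(a|w)$ on $\mathcal A$. We write $g(o)\equiv g(a|w)$ for $o=(w,a,y)$. Define the measure
$$\nu_Q(dw,\{a\},dy)\equiv Q_W(dw)\,Q(dy|a,w).$$
The law $P_{Q,g}$ of a record randomized by $g$ has density $g$ with respect to (wrt) $\nu_Q$.

A CARA design is a sequence of schemes $g_1,\dots,g_n$, where $g_i$ is a known, jointly measurable function of its argument and of $O_1,\dots,O_{i-1}$. The density of $\mathbf O_n\equiv(O_1,\dots,O_n)$ wrt $\nu_Q^{\otimes n}$ is
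$$\prod_{i=1}^n g_i(o_i).\tag{1}$$
We make the following assumption.

**A1.** There are a known scheme $g^r>0$ and constants $0<\gamma<1<\Gamma$ such that $\gamma g^r\le g_i\le\Gamma g^r$ for every $i$ and every history.

With two arms and $\delta\le g_i\le1-\delta$, where $0<\delta<1/2$, one may take
$$g^r=1/2,\qquad\gamma=2\delta,\qquad\Gamma=2(1-\delta).\tag{2}$$

A trial is *group-sequential* if it enrolls successive groups of patients and uses no response from a group until that whole group has been assigned. The size of a group may depend on earlier groups and on external random numbers. Its treatments may depend, in addition, on its covariates.

## 2.2 Sorting the patients

Set $\lambda\equiv1-\gamma/\Gamma$ and $t_k\equiv1-\lambda^k$ for $k\ge0$. Define a probability distribution $\pi$ on the positive integers by
$$\pi_1\equiv\gamma,\qquad\pi_k\equiv(1-\gamma)(t_{k-1}-t_{k-2})=(1-\gamma)(1-\lambda)\lambda^{k-2}\quad(k\ge2).$$
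Its partial sums are
$$\Pi_K\equiv\sum_{k\le K}\pi_k=1-(1-\gamma)\lambda^{K-1}.\tag{3}$$
The following four steps are carried out once the trial is over.

*Step 1: a clock.* Independently of the trial, draw $n$ uniform variables on $(0,1)$ and sort them as $S_1<\dots<S_n$. Set $S_0\equiv0$, $S_{n+1}\equiv1$ and $g_{n+1}\equiv g^r$. Let $I(s)\equiv i$ for $s\in(S_{i-1},S_i]$.

*Step 2: heights.* Define the cumulative scheme and the height of patient $i$ by
$$G_t\equiv\int_0^tg_{I(s)}\,ds,\qquad T_i\equiv G_{S_i}(O_i)=\sum_{j\le i}(S_j-S_{j-1})\,g_j(A_i|W_i).\tag{4}$$

*Step 3: slices.* Define $F_0\equiv0$ and
$$F_k\equiv G_{t_{k-1}}+\gamma(1-t_{k-1})\,g^r\qquad(k\ge1).\tag{5}$$
Set $h_1\equiv g^r$ and, for $k\ge2$,
$$\bar g_k\equiv\frac{G_{t_{k-1}}-G_{t_{k-2}}}{t_{k-1}-t_{k-2}},\qquad h_k\equiv\frac{\bar g_k-\gamma g^r}{1-\gamma}.\tag{6}$$
By **A1**, each $h_k$ is a randomization scheme. Because $\Gamma(t_k-t_{k-1})=\gamma(1-t_{k-1})$, we also have
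$$F_k-F_{k-1}=\pi_kh_k\qquad\text{and}\qquad G_{t_k}\le F_k\le G_1.\tag{7}$$
Give patient $i$ the label $L_i=k$ for which $F_{k-1}(O_i)<T_i\le F_k(O_i)$. Such a $k$ exists by (7), since $S_i\le t_k$ for large $k$.

*Step 4: forget the order.* List the triples $(O_i,T_i,L_i)$ in a uniformly random order, as $(\tilde O_j,\tilde T_j,\tilde L_j)_{j\le n}$. *Group $k$* is the list $(\tilde O_j:\tilde L_j=k)$, and $N_k$ is its size.

Let $\mathcal H_k$ be the $\sigma$-field generated by all the labels $\tilde L_1,\dots,\tilde L_n$ and by the pairs $(\tilde O_j,\tilde T_j)$ with $\tilde L_j\le k$.

## 2.3 Main results

**Theorem 1** (exact reduction). *Assume **A1**. The following statements hold for every $Q$ and every $n$.*

*(i) The labels $\tilde L_1,\dots,\tilde L_n$ are i.i.d. with law $\pi$. In particular, the first $K$ groups contain every patient with probability at least $1-n(1-\gamma)\lambda^{K-1}$.*

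*(ii) The scheme $h_k$ is $\mathcal H_{k-1}$-measurable. Conditionally on $\mathcal H_{k-1}$, group $k$ is an i.i.d. sample of size $N_k$ from $P_{Q,h_k}$.*

*(iii) There is a group-sequential trial with exactly $n$ patients whose groups have this same joint law. Its records can be reordered into a sequence distributed exactly as $\mathbf O_n$. Neither its design nor the reordering rule depends on $Q$.*

The next result shows that the shares (3) are optimal for all $K$ simultaneously. We say that $\mathbf O_n$ *imitates* another trial *within $\varepsilon$* if some Markov kernel, not depending on $Q$, transforms $\mathbf O_n$ into data whose law is within total variation distance $\varepsilon$ of the law of that trial, for every $Q$.

**Theorem 2** (optimality). *Let $\mathcal A=\{0,1\}$, and let $W$ and $Y$ range over $[0,1]$. Fix $0<\delta<1/2$ and $n\ge2$, and define $\Pi_K$ by (2) and (3). There is a CARA design with $\delta\le g_i\le1-\delta$ that has the following property.*

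*Suppose that $\mathbf O_n$ imitates within $\varepsilon$ a group-sequential trial with at most $n$ patients. Let $M_K$ be the number of patients in the first $K$ groups of that trial. Then, for every $K\ge1$,*
$$\inf_QP_Q\left(M_K\ge n\Pi_K+\frac{2\sqrt{n\log n}+1}{\delta}\right)\le(K+1)\left(\varepsilon+\frac4{n^2}\right).$$

We now turn to inference. Let $\Phi$ be the standard normal distribution function. A *procedure* $\zeta$ maps a sample, a scheme $h$ and a side input $x$ to a number in $[-\infty,\infty)$. It may use fresh random numbers. Examples are a studentized estimation error, and $\Phi^{-1}(1-p)$ for a $p$-value $p$. Fix $Q$ and a set $\mathcal G'$ of schemes that contains all possible values of the $h_k$. The next assumption concerns i.i.d. sampling only.

**A2.** For all $m\ge0$, $h\in\mathcal G'$ and $x$, if the sample consists of $m$ independent draws from $P_{Q,h}$, then $P(\zeta>u)-(1-\Phi(u))\le\omega(m)$ for all $u\in\mathbb R$.

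**Theorem 3** (transfer of i.i.d. guarantees). *Assume **A1** and **A2**. Let $Z_k$ be the output of $\zeta$ on group $k$, with scheme $h_k$ and any $\mathcal H_{k-1}$-measurable side input. Let $w_k\ge0$ be functions of the group sizes, finitely many of them nonzero, with $\sum_kw_k^2=1$. Then $Z\equiv\sum_{k:w_k>0}w_kZ_k$ satisfies*
$$P(Z>u)-(1-\Phi(u))\le E\sum_{k:w_k>0}\omega(N_k)\qquad(u\in\mathbb R).$$
*If **A2** holds with an absolute value on its left-hand side, then so does the conclusion.*

The statistic $Z$ is the inverse normal combination of Lehmacher and Wassmer (1999). Theorem 1 is what makes it applicable to a fully sequential trial.

# 3 Comments on Section 2

## 3.1 On the mechanism

The two halves of **A1** give the two inequalities in (7).

- The lower bound gives $F_k\le G_1$. Whatever the design does later, it will sample everything below $F_k$. No slice is left incomplete by a decision based on its own responses.
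- The upper bound gives $G_{t_k}\le F_k$. Every patient who influences $F_{k+1}$ already belongs to one of the first $k$ groups.

Under (2), the expected percentage of patients in the first $K$ groups is as follows.

| $\delta$ | $K=1$ | $K=2$ | $K=5$ | $K=10$ | $K=20$ |
|---|---|---|---|---|---|
| 1/3 | 66.7 | 83.3 | 97.9 | 99.9 | >99.9 |
| 1/5 | 40.0 | 55.0 | 81.0 | 95.5 | 99.7 |
| 1/10 | 20.0 | 28.9 | 50.1 | 72.3 | 91.5 |

The column $K=1$ is what rejection sampling guarantees.

With probability tending to one, Theorem 1 uses at most $(1+o(1))\log n/\log(1/\lambda)$ groups. By Theorem 2 with $\varepsilon=0$, any exact reduction that keeps all $n$ patients needs at least $(1/2-o(1))\log n/\log(1/\lambda)$ groups in the worst case.

## 3.2 On the assumption

Assumption **A1** covers the designs of Zheng et al. (2015), biased coins with non-degenerate probabilities, and any algorithm whose probabilities are clipped. A design that uses a recorded random seed is handled by conditioning on the seed. The constants may depend on $n$.

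The lower bound in **A1** cannot be dropped. Under (2) we have $\Pi_K\to0$ as $\delta\to0$. By Theorem 2, no fixed number of groups can then be guaranteed to retain a positive share of the patients.

Assumption **A1** remains true when $\gamma$ is decreased. Choosing $\gamma$ below its largest admissible value keeps every $h_k/g^r$ bounded away from zero, at the price of more groups.

## 3.3 On what transfers

*Exact tests.* Take $\omega=0$ and $w_k=\sqrt{N_k/n}$. Then any finite-sample valid $p$-value for i.i.d. RCTs yields one for the CARA RCT. For example, consider a Gaussian linear response model with unknown variance. The groupwise $t$-tests combine into an exact test of any coefficient; a group in which the $t$-statistic is undefined contributes an independent uniform $p$-value. To test that treatment has no effect on the response distribution within a covariate subgroup, one redraws the treatments of that subgroup from $h_k$. The adaptive algorithm need not be rerun.

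*Operating characteristics.* By Theorem 1(iii), any symmetric function of the records has the same law in the CARA RCT as in a trial with $O(\log n)$ interim analyses. This applies to the number of failures and to the number of patients given their inferior arm.

*Empirical processes.* Any i.i.d. maximal inequality yields one for the whole CARA sample, with no bracketing condition and no logarithmic loss. The centering uses the known scheme $\tilde g_n\equiv\sum_k(N_k/n)h_k$.

**Corollary 1.** *Assume **A1**. Let $\mathcal F$ be a countable class of $\nu_Q$-integrable functions. Suppose that*
$$E\sup_{f\in\mathcal F}\Big|\sum_{j\le m}\big(f(O_j')-P_{Q,h}f\big)\Big|\le\mathcal E\sqrt m$$
*whenever $m\le n$, $h\in\mathcal G'$ and the $O_j'$ are i.i.d. from $P_{Q,h}$. Then*
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(O_i)-P_{Q,\tilde g_n}f\big)\Big|\le3\sqrt{\Gamma/\gamma}\;\mathcal E\sqrt n.$$

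# 4 Building blocks of Theorem 1

A *configuration* is a family $z=((o_j,\tau_j))_{j\in J}$ of points of $\mathcal O\times(0,\infty)$, indexed by a set $J\subset\{1,\dots,n\}$.

The *replay* of $z$ is the following deterministic process.

1. Start from the function $G_0^z=0$, and let it grow with time at rate $g_1$.
2. When $G_s^z(o_j)$ first reaches $\tau_j$ for some $j$, enroll $o_j$ as the first patient.
3. Compute $g_2$ from that record, and let $G^z$ grow at rate $g_2$ until it reaches another point. Continue in this way.

Points reached simultaneously are enrolled in the order of their indices. After the last enrollment, $G^z$ keeps growing at rate $g_{|J|+1}$.

Define $F_k^z$ and $h_k^z$ from $G^z$ by (5) and (6). Since **A1** holds for every history, (7) holds for every configuration.

**Proposition 1** (a slice is determined by the points below it). *Let $k\ge1$, and let $z'$ consist of the points of $z$ with $\tau_j\le F^z_{k-1}(o_j)$. Then $F_{k-1}^{z'}=F_{k-1}^z$, $F_k^{z'}=F_k^z$ and $h_k^{z'}=h_k^z$.*

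Let $\mu_Q\equiv(\nu_Q\otimes d\tau)^{\otimes n}$. Let $\mathcal C$ be the set of $n$-point configurations whose replay enrolls all points at distinct times smaller than 1.

**Proposition 2** (the heights flatten the likelihood). *The configuration $\tilde{\mathbf Z}\equiv((\tilde O_j,\tilde T_j))_{j\le n}$ has density $\mathbf 1_{\mathcal C}$ wrt $\mu_Q$. Almost surely, its replay enrolls $O_1,\dots,O_n$ at times $S_1,\dots,S_n$.*

We now define the trial announced in Theorem 1(iii), which we call the *prospective trial*. Given a vector of labels $\ell$, write $z_{<k}$ for the part of $z$ with labels smaller than $k$.

First draw labels $L_1',\dots,L_n'$ independently from $\pi$. Then proceed for $k=1,2,\dots$ as follows. Let $z_{<k}$ be the configuration collected so far. For each $j$ with $L_j'=k$, independently:

- enroll a new patient and randomize her by $h_k^{z_{<k}}$, obtaining a record $O_j'$;
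- draw a height $T_j'$ uniformly between $F_{k-1}^{z_{<k}}(O_j')$ and $F_k^{z_{<k}}(O_j')$.

Set $\mathbf Z'\equiv((O_j',T_j'))_{j\le n}$.

**Proposition 3** (the prospective trial also has a flat likelihood). *The pair $(L',\mathbf Z')$ has density $\mathbf 1_{\mathcal D}$ wrt the product of counting measure and $\mu_Q$, where*
$$\mathcal D\equiv\Big\{(\ell,z):F_{\ell_j-1}^{z_{<\ell_j}}(o_j)<\tau_j\le F_{\ell_j}^{z_{<\ell_j}}(o_j)\text{ for all }j\le n\Big\}.$$

Theorem 1 follows by comparing these two indicator functions.

# 5 Example: the marginal treatment effect with an arbitrary learner

Let $\mathcal A=\{0,1\}$, $Y\in[0,1]$ and $\delta\le g_i\le1-\delta$, with $0<\delta\le1/2$. Denote the conditional mean and variance of $Y$ by $Q_Y(a,w)$ and $\sigma^2(a,w)$. The parameter of Zheng et al. (2015) is
$$\psi_0\equiv E\big[Q_Y(1,W)-Q_Y(0,W)\big].$$
We assume that $v\equiv E[\sigma^2(1,W)+\sigma^2(0,W)]>0$.

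For a $[0,1]$-valued function $\bar Q$ and a positive scheme $g$, define the augmented inverse probability weighted score
$$D(\bar Q,g)(O)\equiv\bar Q(1,W)-\bar Q(0,W)+\frac{2A-1}{g(A|W)}\big(Y-\bar Q(A,W)\big).$$
Under $P_{Q,g}$ it has mean $\psi_0$. We denote its variance by $\Sigma(\bar Q,g)$.

Choose $\theta\in(0,1/2]$ and sort the patients with $g^r=1/2$, $\gamma=2\theta\delta$ and $\Gamma=2$. Let $K$ be the smallest integer with $\lambda^{K-1}\le\theta$. For each $k\le K$:

- Let $\hat Q_k$ be any $[0,1]$-valued regression fitted on the groups before $k$, with $\hat Q_1\equiv1/2$. It may be a LASSO, a random forest or any other algorithm.
- Let $\psi_k$ and $s_k^2$ be the empirical mean and variance of $D(\hat Q_k,h_k)$ in group $k$. Set $s_k=1$ if that variance vanishes, and set $(\psi_k,s_k)=(0,1)$ if the group is empty.

With $w_k\equiv\sqrt{\pi_k/\Pi_K}$, define
$$B_n\equiv\sum_{k\le K}\frac{w_k\sqrt{N_k}}{s_k},\qquad\hat\psi_n\equiv\frac1{B_n}\sum_{k\le K}\frac{w_k\sqrt{N_k}}{s_k}\,\psi_k.$$
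The confidence interval is $[\hat\psi_n\pm\Phi^{-1}(1-\alpha/2)/B_n]$. If $B_n=0$, we set $\hat\psi_n=0$ and report the whole line. Write $\|f\|_1\equiv\sum_aE|f(a,W)|$, the expectation being over $W$ only.

**Theorem 4.** *(a) There is an absolute constant $C$ such that, for every $n$, $Q$, design and learner,*
$$\sup_u\big|P\big(B_n(\hat\psi_n-\psi_0)\le u\big)-\Phi(u)\big|\le\frac{C}{\theta^2\delta^{5/2}\sqrt{vn}}.$$

*(b) Fix $Q$ and $\delta$, and let $\theta=\theta_n\to0$ with $n\theta_n^4\to\infty$. Suppose that $\sum_{k\le K}\pi_k\|\hat Q_k-Q_\infty\|_1=o_P(1)$ for some fixed $[0,1]$-valued $Q_\infty$.*

- *If $n^{-1}\sum_{i\le n}\|g_i-g^*\|_1=o_P(1)$ for a fixed scheme $g^*$, then $n/B_n^2\to\Sigma(Q_\infty,g^*)$ in probability. Hence $\sqrt n(\hat\psi_n-\psi_0)$ converges in law to $N(0,\Sigma(Q_\infty,g^*))$.*
- *If $Q_\infty=Q_Y$, then for every design, convergent or not,*
$$\frac{B_n}{\sqrt n}\ge\frac1n\sum_{i=1}^n\Sigma(Q_Y,g_i)^{-1/2}-o_P(1).\tag{8}$$

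Part (a) uses none of the entropy or convergence conditions of Zheng et al. (2015). For fixed $\theta$, it has the Berry–Esseen order of an i.i.d. sample.

The first statement in (b) recovers their asymptotic variance when $Q_\infty$ and $g^*$ are their limits. In particular, it gives the optimal efficiency bound when $Q_\infty=Q_Y$ and $g^*$ is the Neyman scheme. The condition on the learner can be checked by i.i.d. theory alone: one may, for instance, fit it on group 1, which is a balanced i.i.d. RCT.

The average in (8) is the precision of the variance-stabilized martingale interval when the regression function and all conditional variances are known. Our interval is therefore asymptotically no longer than that oracle interval.

# 6 Discussion

Under the dominated ratio property, fully sequential adaptation produces the same experiment as logarithmically many rounds of i.i.d. sampling. An i.i.d. procedure can thus be applied group by group, with no new analysis of the dependence.

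The proof of Theorem 1 uses only that each record has a known conditional density, lying between $\gamma$ and $\Gamma$, relative to one fixed law. The same decomposition therefore holds for continuous doses.

The reduction has several limitations.

- Patients must come from a fixed population. Time trends are not covered.
- Each scheme must be evaluable at other patients' covariates. A log of the realized propensities alone is not enough.
- The clock is an auxiliary randomization, so its seed should be fixed in the protocol.
- The groups are only conditionally i.i.d. Nothing here justifies treating the pooled sample as i.i.d.
- Theorem 2 is a worst-case statement based on artificial distributions. Particular designs may need fewer groups.

We have not studied the finite-sample choice of $\theta$ numerically.

# A Appendix

## A.1 Main proofs

*Proof of Proposition 1.* By (7), each deleted point satisfies $\tau_j>F_{k-1}^z(o_j)\ge G^z_{t_{k-1}}(o_j)$. For $k=1$, the last two quantities are both zero. So no deleted point is reached during $[0,t_{k-1}]$ in the replay of $z$.

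By induction on the enrollments, the replays of $z$ and $z'$ enroll the same points at the same times during this interval. Hence $G^z=G^{z'}$ on $[0,t_{k-1}]$. By (5) and (6), this restriction determines $F_{k-1}$, $F_k$ and $h_k$. □

*Proof of Proposition 2.* By (1), the family $(O_i,S_i)_{i\le n}$ has density
$$n!\,\mathbf 1\{0<s_1<\dots<s_n<1\}\prod_{i=1}^ng_i(o_i)$$
wrt $\mu_Q$. Fix $o_1,\dots,o_n$, which fixes all the schemes. The map $s\mapsto\tau$ given by
$$\tau_i=\sum_{j\le i}(s_j-s_{j-1})\,g_j(o_i)\tag{9}$$
is linear and lower triangular, with diagonal entries $g_i(o_i)>0$. Its determinant cancels the product in the density. Thus $(O_i,T_i)_{i\le n}$ has density $n!\,\mathbf 1_{\mathcal C_0}$, where $\mathcal C_0$ is the set of configurations that satisfy (9) for some $0<s_1<\dots<s_n<1$.

We claim that $\mathcal C_0$ is the set of configurations whose replay enrolls the points in the order $1,\dots,n$, at distinct times smaller than 1. Such a replay clearly satisfies (9).

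Conversely, suppose that (9) holds, and build $G$ from $(o,s)$ as in (4). The function $t\mapsto G_t(o_i)$ is strictly increasing and equals $\tau_i$ at time $s_i$. Assume that the replay agrees with $G$ up to time $s_{i-1}$ and has enrolled exactly the points $1,\dots,i-1$. Both functions then grow at rate $g_i$. The first further point reached is point $i$, alone, at time $s_i$. The claim follows by induction.

The $n!$ sets obtained from $\mathcal C_0$ by permuting coordinates are therefore disjoint, and their union is $\mathcal C$. Averaging the density $n!\,\mathbf 1_{\mathcal C_0}$ over all permutations gives $\mathbf 1_{\mathcal C}$. Finally, a replay without ties does not depend on how the points are indexed, which proves the second statement. □

*Proof of Proposition 3.* Write the joint density as a product, following the order of the construction. An index $j$ with $\ell_j=k$ contributes $\pi_k$ for its label and $h_k^{z_{<k}}(o_j)$ for its record. By (7), its height is uniform on an interval of length $\pi_kh_k^{z_{<k}}(o_j)$.

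The product of these three factors is the indicator that $\tau_j$ belongs to that interval. This remains true when $h_k^{z_{<k}}(o_j)=0$, because the interval is then empty. Multiplying over $j$ gives $\mathbf 1_{\mathcal D}$. □

*Proof of Theorem 1.* For $z\in\mathcal C$, let $\ell_j(z)$ be the integer $k$ with $F_{k-1}^z(o_j)<\tau_j\le F_k^z(o_j)$. By Proposition 2, almost surely $G^{\tilde{\mathbf Z}}=G$ on $[0,1]$, and so $\tilde L=\ell(\tilde{\mathbf Z})$. Hence $(\tilde L,\tilde{\mathbf Z})$ has density
$$\mathbf 1\{z\in\mathcal C,\ \ell=\ell(z)\}$$
wrt the product of counting measure and $\mu_Q$.

Suppose that $z\in\mathcal C$ and $\ell=\ell(z)$. Then $z_{<k}$ is the configuration $z'$ of Proposition 1, for every $k$. That proposition shows that $(\ell,z)\in\mathcal D$. Therefore
$$\mathbf 1\{z\in\mathcal C,\ \ell=\ell(z)\}\le\mathbf 1_{\mathcal D}(\ell,z).$$
Both sides are probability densities wrt the same measure, so they are equal almost everywhere. We conclude that
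$$(\tilde L,\tilde{\mathbf Z})\ \text{and}\ (L',\mathbf Z')\ \text{have the same law.}\tag{10}$$

Proposition 1 also gives $h_k=h_k^{\tilde{\mathbf Z}_{<k}}$, which is $\mathcal H_{k-1}$-measurable. The remaining claims in (i) and (ii) hold for the prospective trial by construction, and they carry over by (10).

The prospective trial is group-sequential and its design does not involve $Q$. By (10) and Proposition 2, the replay of $\mathbf Z'$ enrolls its $n$ records in a sequence distributed as $\mathbf O_n$. This proves (iii). □

*Proof of Theorem 2.* We use polynomial secret sharing (Shamir, 1979) to make information appear at prescribed sample sizes.

*The distributions.* Let $\mathbb F$ be a finite field with $q\ge n^5$ elements. Identify $\mathbb F\setminus\{0\}$ and $\mathbb F^2$ with finite subsets of $[0,1]$. Set $\Delta\equiv\sqrt{n\log n}$, and note that $\lambda=(1-2\delta)/(1-\delta)$. For an integer $u\ge1$, define
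$$e(u)\equiv\delta n+\lambda\min\{u,(1-\delta)n\},$$
$$d_1(u)\equiv\lfloor e(u)+2\Delta\rfloor+1,\qquad d_0(u)\equiv\lfloor n-e(u)+2\Delta\rfloor+1.$$

In *scenario $u$*, draw independent uniform polynomials $f$, $f_0$ and $f_1$ over $\mathbb F$, with $u-1$, $d_0(u)$ and $d_1(u)$ coefficients respectively. A polynomial with no coefficients is zero. Given the polynomials, let $W$ be uniform on $\mathbb F\setminus\{0\}$, and let
$$Y=(f(W),f_1(W))\ \text{ if }A=1,\qquad Y=(0,f_0(W))\ \text{ if }A=0.$$
This defines a random $Q$. The task is to output a pair $(y_0,y_1)$ such that $y_a=f_a(0)$ for at least one $a$.

*The design.* Assign arm 1 with probability $1-\delta$ until a switch occurs, and with probability $\delta$ afterwards. The switch occurs as soon as, for some $m\ge1$, the $m$ pairs $(W,f(W))$ seen so far on arm 1 lie on a polynomial with $m-1$ coefficients. Records outside the finite sets above are ignored. This design does not depend on $u$.

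*The CARA RCT almost never succeeds.* Let $X_i$ be the number of arm-1 patients among the first $i$, and let $R_i\equiv X_i-\sum_{j\le i}g_j(1|W_j)$. Consider three bad events in scenario $u$.

- Two covariates coincide. This has probability at most $n^{-3}$.
- The covariates are distinct and the switch occurs with $m<u$. By Lemma 1, this has probability at most $n/q$.
- $\max_i|R_i|>\Delta$. By the maximal Azuma–Hoeffding inequality, this has probability at most $2n^{-2}$.

Outside these events, the switch occurs just after the $u$th arm-1 patient, if there is one. Let $\rho\le n$ be the number of patients randomized before the switch. Then $X_\rho=(1-\delta)\rho+R_\rho$. Moreover, either $X_\rho=u$, or $\rho=n$ and $X_n<u$. In both cases,
$$\big|(1-\delta)\rho-\min\{u,(1-\delta)n\}\big|\le\Delta.$$
Since $X_n=\delta n+\lambda(1-\delta)\rho+R_n$, it follows that $|X_n-e(u)|\le2\Delta$. So each arm $a$ has fewer than $d_a(u)$ patients.

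The design does not use $f_0$ or $f_1$. By Lemma 1, each $f_a(0)$ is then uniform given the data. Any rule based on $\mathbf O_n$ therefore succeeds with probability at most
$$n^{-3}+n/q+2n^{-2}+2/q\le3n^{-2}.$$

Say that the group-sequential trial *wins* in scenario $u$ if its covariates are distinct and, for some $a$, its first $K$ groups contain at least $d_a(u)$ patients on arm $a$. It can then recover $f_a(0)$ by interpolation. Because $\mathbf O_n$ imitates it within $\varepsilon$,
$$P(\text{win in scenario }u)\le\varepsilon+3n^{-2}\quad\text{for every }u.\tag{11}$$

*A large group-sequential trial wins in some scenario.* Define $u_0\equiv1$ and
$$u_{j+1}\equiv\lfloor\delta n+\lambda u_j+2\Delta\rfloor+1.$$
This sequence is nondecreasing, and $d_1(u_j)\le u_{j+1}$. Using $1-\lambda=\delta/(1-\delta)$ and summing the recursion, we get
$$u_K\le1+(1-\delta)n(1-\lambda^K)+(2\Delta+1)(1-\delta)/\delta.$$
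Since $(1-\delta)\lambda^K=1-\Pi_K$, this gives
$$u_K+\delta n+2\Delta\le n\Pi_K+(2\Delta+1)/\delta\equiv m^*.\tag{12}$$

Run the group-sequential trial in the $K+1$ scenarios $u_0,\dots,u_{K-1}$ and $n+1$. Couple the runs by giving them the same $n$ covariates and the same external random numbers. Give them also the same three lists of independent uniform elements of $\mathbb F$, one list for each of $f$, $f_0$ and $f_1$. By Lemma 1, a polynomial with $d$ coefficients may be generated by reading its first $d$ values at distinct points from its list.

Suppose that the covariates are distinct, that $M_K\ge m^*$ in scenario $n+1$, and that no run wins. Let $0=x_0\le x_1\le\dots\le x_K$ be the cumulative arm-1 counts after each group in scenario $n+1$. We have $e(n+1)=(1-\delta)n$. As this run does not win, $M_K-x_K\le\delta n+2\Delta$. By (12),
$$x_K\ge u_K.$$

Fix $j<K$, and let $k\ge1$ be the first index with $x_k\ge u_j$. Compare scenarios $u_j$ and $n+1$. Neither run wins, so both read all their values of $f_0$ and $f_1$ in the first $K$ groups from the lists. Since $x_{k-1}\le u_j-1$, induction on the groups shows that both also read their values of $f$ from the list through group $k-1$, and that the runs coincide up to that point.

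The two runs therefore choose the same size and treatments for group $k$. As the run in scenario $u_j$ does not win, $x_k<d_1(u_j)\le u_{j+1}$.

Thus each of the $K$ disjoint intervals $[u_j,u_{j+1})$, $0\le j<K$, contains one of $x_1,\dots,x_K$. But $x_K$ lies in none of them, which is a contradiction.

It follows from (11) that, in scenario $n+1$,
$$P(M_K\ge m^*)\le n^{-3}+(K+1)(\varepsilon+3n^{-2}).$$
The left-hand side is an average of $P_Q(M_K\ge m^*)$ over $Q$, so it is at least the infimum. □

*Proof of Theorem 3.* Condition on $\mathcal H_0$, which fixes the sizes and the weights, and omit the terms with $w_k=0$. Let $\xi_1,\xi_2,\dots$ be standard normal variables, independent of each other and of everything else. Set
$$V_k\equiv\sum_{j\le k}w_jZ_j+\sum_{j>k}w_j\xi_j.$$
Then $V_0$ is standard normal, and $V_k=Z$ for large $k$.

The sums $V_k$ and $V_{k-1}$ differ only in their $k$th term. Condition further on $\mathcal H_{k-1}$, on $Z_1,\dots,Z_{k-1}$ and on $(\xi_j)_{j>k}$. All the other terms are now constants, and by Theorem 1(ii), group $k$ is i.i.d. from $P_{Q,h_k}$. If $w_k>0$, then **A2** gives
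$$P(V_k>u\mid\mathcal H_0)-P(V_{k-1}>u\mid\mathcal H_0)\le\omega(N_k).$$
Sum over $k$ and take expectations. The same argument applies with absolute values. □

*Proof of Corollary 1.* The centered sum over all patients equals the sum over $k$ of the sums within group $k$, each centered at $P_{Q,h_k}f$. By Theorem 1 and Jensen's inequality, its expected supremum is at most
$$\mathcal E\sum_kE\sqrt{N_k}\le\mathcal E\sqrt n\sum_k\sqrt{\pi_k}.$$
Finally,
$$\sum_k\sqrt{\pi_k}\le1+\frac{\sqrt{1-\lambda}}{1-\sqrt\lambda}\le\frac3{\sqrt{1-\lambda}}=3\sqrt{\Gamma/\gamma}.\qquad\square$$

*Proof of Theorem 4.* Here $\lambda=1-\theta\delta$ and $\gamma\le1/2$. By (6), every $h_k$ is at least $\delta/2$.

Let $b_a\equiv Q_Y(a,W)-\bar Q(a,W)$. Conditioning on $W$ gives
$$\Sigma(\bar Q,g)=\operatorname{Var}\big(Q_Y(1,W)-Q_Y(0,W)\big)+E\left[\sum_a\frac{\sigma^2(a,W)+b_a^2}{g(a|W)}-(b_1-b_0)^2\right].\tag{13}$$
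The Cauchy–Schwarz inequality shows that $\sum_ab_a^2/g(a|W)\ge(b_1-b_0)^2$. Hence $\Sigma(\bar Q,g)\ge v$. For $g\ge\delta/2$, we also have $|D(\bar Q,g)-\psi_0|\le3/\delta$.

*Part (a).* We have $B_n(\hat\psi_n-\psi_0)=\sum_{k\le K}w_kZ_k$, where $Z_k\equiv\sqrt{N_k}(\psi_k-\psi_0)/s_k$. Take $\hat Q_k$ as the side input. By Lemma 2, the two-sided form of **A2** holds with
$$\omega(m)=\frac{3C_0}{\delta\sqrt{v(m+1)}}.$$
Since $N_k$ is binomial, $E(N_k+1)^{-1}\le(n\pi_k)^{-1}$, and so $E(N_k+1)^{-1/2}\le(n\pi_k)^{-1/2}$.

By the choice of $K$, we have $\lambda^{K-2}>\theta$. Also $1-\sqrt\lambda\ge\theta\delta/2$. Therefore
$$\sum_{k\le K}\pi_k^{-1/2}\le\frac1{\sqrt{2\theta\delta}}+\sqrt{\frac2{\theta\delta}}\,\frac{\theta^{-1/2}}{1-\sqrt\lambda}\le\frac4{\theta^2\delta^{3/2}}.\tag{14}$$
Theorem 3 now gives (a).

*Part (b).* By (14), $\sum_{k\le K}(n\pi_k)^{-1}\le16/(n\theta^4\delta^3)\to0$. Fix $\eta>0$. Chebyshev's inequality gives
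$$P\big(|N_k/(n\pi_k)-1|>\eta\big)\le\frac1{\eta^2n\pi_k}.$$
The scores are bounded and conditionally i.i.d., so it also gives
$$P\big(|s_k^2-\Sigma(\hat Q_k,h_k)|>\eta\mid\mathcal H_{k-1}\big)\le\frac{C_{\delta,\eta}}{N_k+1}.$$
By a union bound, both deviations are $o_P(1)$ uniformly in $k\le K$.

Set $\Lambda\equiv\Sigma^{-1/2}$. By (13), $\Lambda$ is bounded and is Lipschitz in $(\bar Q,g)$ wrt $\|\cdot\|_1$ on the set where $g\ge\delta/2$. Furthermore $\Pi_K\to1$, $\pi_1\to0$, and $\|h_k-\bar g_k\|_1=O(\theta)$ uniformly in $k\ge2$. Together with the assumption on the learner, this yields
$$\frac{B_n}{\sqrt n}=\Pi_K^{-1/2}\sum_{k\le K}\frac{\pi_k}{s_k}\sqrt{\frac{N_k}{n\pi_k}}=\sum_{k=2}^K\pi_k\Lambda(Q_\infty,\bar g_k)+o_P(1).\tag{15}$$

Suppose first that the design converges to $g^*$, which then satisfies $g^*\ge\delta$ almost everywhere. By convexity of the norm,
$$\sum_{k=2}^K\pi_k\|\bar g_k-g^*\|_1\le\int_0^1\|g_{I(s)}-g^*\|_1\,ds.$$
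Given $\mathbf O_n$, the right-hand side has expectation $(n+1)^{-1}\sum_{i\le n+1}\|g_i-g^*\|_1=o_P(1)$. So (15) converges in probability to $\Lambda(Q_\infty,g^*)$. Part (a) and Slutsky's lemma give the limit law.

Suppose next that $Q_\infty=Q_Y$, and let $V$ be the first term in (13). By the Cauchy–Schwarz inequality and its equality case,
$$\frac1{\Sigma(Q_Y,g)}=\inf\Big\{\beta^2+\sum_aE\big[g(a|W)\phi_a(W)^2\big]:\ \beta\sqrt V+\sum_aE\big[\sigma(a,W)\phi_a(W)\big]=1\Big\},$$
where $\beta\in\mathbb R$ and $\phi_a\in L^2(Q_W)$. This is an infimum of affine functions of $g$, so it is concave. Its square root $\Lambda(Q_Y,\cdot)$ is therefore concave too. Jensen's inequality gives
$$\sum_{k=2}^K\pi_k\Lambda(Q_Y,\bar g_k)\ge(1-\gamma)\int_0^{t_{K-1}}\Lambda(Q_Y,g_{I(s)})\,ds=\sum_{i=1}^{n+1}(S_i-S_{i-1})\Lambda(Q_Y,g_i)-O(\theta).$$
The spacings $S_i-S_{i-1}$ are uniform on the simplex and independent of $\mathbf O_n$. Given $\mathbf O_n$, the last sum has mean $(n+1)^{-1}\sum_{i\le n+1}\Lambda(Q_Y,g_i)$ and variance at most $1/(v(n+2))$. Combined with (15), this proves (8). □

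## A.2 Useful technical results

**Lemma 1.** *Let $f(x)=\sum_{j<d}c_jx^j$ have independent uniform coefficients in a finite field. Its values at up to $d$ distinct points are independent and uniform. This remains true if each point is chosen after seeing the previous values.*

*Proof.* By Lagrange interpolation, evaluation at $m\le d$ distinct points is a surjective linear map of the coefficients. Hence, given the values at any $m-1$ points, the value at any new point is uniform. □

**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. with mean zero, variance $\sigma^2>0$ and $|X_j|\le b$. Let $\bar X$ and $s^2$ be their empirical mean and variance, with $s$ replaced by 1 if it vanishes. Set $\zeta=\sqrt m\,\bar X/s$, and $\zeta=0$ if $m=0$. There is an absolute constant $C_0$ such that*
$$\sup_u|P(\zeta\le u)-\Phi(u)|\le\frac{C_0\,b}{\sigma\sqrt{m+1}}.$$

*Proof.* The cases $m\le1$ are trivial because $b\ge\sigma$. For $m\ge2$, Bentkus and Götze (1996) bound the Kolmogorov distance between Student's statistic and $N(0,1)$ by an absolute constant times $E|X_1|^3/(\sigma^3\sqrt m)$. This ratio is at most $b/(\sigma\sqrt m)$.

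Our convention for $s$ matters only when all the $X_j$ are equal. Every atom of $X_1$ has mass at most $1-\sigma^2/(4b^2)$. So that event has probability at most
$$\exp\left(-\frac{(m-1)\sigma^2}{4b^2}\right)\le\frac{2b}{\sigma\sqrt{m-1}}.\qquad\square$$
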